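# A Sharp Condition for the Convergence of an SQP Algorithm Whose Penalty Term Changes at Every Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of (Boggs, Tolle and Kearsley 1995) requires a fixed, sufficiently small penalty parameter $d$. We modify their SQP algorithm so that the penalty term can be any nonnegative convex function vanishing at the origin, chosen anew at each iteration. Let $\rho_k\le 1$ be the radius of the largest ball about the origin on which the $k$th term is at most one. We assume locally Lipschitz gradients, bounded multiplier estimates, and Hessian approximations from a compact set of positive definite matrices. The iterates must lie in a compact set that contains no infeasible stationary point and whose feasible points satisfy the Mangasarian–Fromovitz condition. Then every limit point is a Karush–Kuhn–Tucker point if $\sum\rho_k=\infty$, and no weaker condition on the radii suffices. For the original merit functions, under the original rank assumption, the condition becomes $\sum\sqrt{d_k}=\infty$, and it is necessary when $d_k$ is nonincreasing. In that setting, any sequence with $d_k\ge d$ yields an $\epsilon$-stationary point in $O(\epsilon^{-2}+d^{-1/2}\epsilon^{-1})$ iterations.

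Keywords: Sequential Quadratic Programming, Merit Functions, Nonmonotone Penalty Parameters, Global Convergence

## 1. Introduction

The subject of this paper is the nonlinear program

$$\min_x\ f(x)\quad\text{subject to:}\quad g(x)\le 0, \tag{1}$$

where $f:\mathcal R^n\to\mathcal R$ and $g:\mathcal R^n\to\mathcal R^m$ have locally Lipschitz first derivatives. At an iterate $x^k$, a sequential quadratic programming (SQP) method obtains a step from

$$\min_\delta\ Q(\delta)=\nabla f(x^k)^{\mathrm t}\delta+\tfrac12\delta^{\mathrm t}B^k\delta\quad\text{subject to:}\quad g(x^k)+\nabla g(x^k)^{\mathrm t}\delta\le 0 \tag{2}$$

and selects a steplength with a merit function. The algorithm of (Boggs, Tolle and Kearsley 1995) carries slack variables $z\ge0$ and the residual $c(x,z)=g(x)+z$. Its line search uses

$$\psi_d^k(x,z)=f(x)+c(x,z)^{\mathrm t}\bar\lambda^k+\frac1d\,c(x,z)^{\mathrm t}\bar A_k^{-1}c(x,z), \tag{3}$$

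where $\bar A_k=\nabla g(x^k)^{\mathrm t}\nabla g(x^k)+\operatorname{diag}(z^k)$ and $\bar\lambda^k=-\bar A_k^{-1}\nabla g(x^k)^{\mathrm t}\nabla f(x^k)$. The iterates are also driven into a tube around the feasible set.

Their theorem says that limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions. It assumes bounded iterates, uniformly positive definite $\bar A_k$, consistent and nondegenerate subproblems solved exactly, and a fixed small $d$. They report that they have no proof once $d$ is allowed to increase, or once slacks are reset after an inconsistent subproblem. A fuller analysis of their method appears in (Boggs, Kearsley and Tolle 1999).

The first difficulty is an old one. The weights of (Powell 1978) can go down as well as up, and (Chamberlain 1979) showed that the resulting method can cycle. Convergent methods with nonmonotone or flexible penalty parameters are given in (El-Alem 1995), (Gomes, Maciel and Martínez 1999) and (Curtis and Nocedal 2008), but each restricts the parameter by a rule of its own. Other methods dispense with the penalty and use a shrinking bound on infeasibility; see (Bielschowsky and Gomes 2008), (Gould and Toint 2010) and (Kiessling, Leyffer and Vanaret 2024). Our use of the tube owes much to that approach. We know of no earlier result that determines which externally supplied sequences of penalties an SQP line search can tolerate.

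We answer this question for a modification of the Boggs–Tolle–Kearsley algorithm, under the boundedness and regularity assumptions H1–H3 below. The penalty terms may oscillate forever, vanish, or be unbounded. All that is required of them is the divergence of one series, and this requirement cannot be weakened. Inconsistent subproblems, slack resets and truncated steps are allowed.

The analysis also measures the cost of a small $d$. Bounds of order $\epsilon^{-2}$ are known for SQP and related methods (Facchinei, Kungurtsev, Lampariello and Scutari 2021; Curtis, O'Neill and Robinson 2024; Li and Milz 2026). When such a bound is derived from the smoothness constant of a merit function, as in (Goyens, Eftekhari and Boumal 2024), the penalty weight enters the coefficient of $\epsilon^{-2}$. In our bound for (3), the weight $1/d$ appears only under a square root and only in a term of order $\epsilon^{-1}$.

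Section 2 defines the step and the line search tests and establishes their basic properties. Section 3 gives the algorithm and the convergence theorem. Section 4 specializes the theorem to (3) and proves its sharpness.

## 2. Varying merit functions and their properties

Norms are Euclidean, $u_+$ is the componentwise positive part of $u$, and $v(x)=\|g(x)_+\|$. Note that $v(x)\le\|c(x,z)\|$ for $z\ge0$. We omit the index $k$ and the argument $(x^k,z^k)$ when no confusion can arise.

The merit function at iteration $k$ is

$$f(x)+c(x,z)^{\mathrm t}\lambda^k+h_k(c(x,z)),$$

where $h_k:\mathcal R^m\to[0,\infty)$ is convex and $h_k(0)=0$. We define the *radius* of $h_k$ by

$$\rho_k=\max\{t\in(0,1]:\ h_k(u)\le1\text{ whenever }\|u\|\le t\}.$$

We say that $h_k$ has *order* $p\ge1$ if $h_k(tu)\le t^ph_k(u)$ for all $u$ and all $t\in[0,1]$. In that case

$$h_k(u)\le(\|u\|/\rho_k)^p\qquad\text{for }\|u\|\le\rho_k. \tag{4}$$

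By convexity every $h_k$ has order 1. The penalty term in (3) has order 2.

To handle inconsistent linearizations we use a relaxation of the kind introduced in (Burke and Han 1989). Fix $\Delta>0$, let $\bar\nu$ minimize $\|(g+\nabla g^{\mathrm t}\nu)_+\|$ over $\|\nu\|\le\Delta$, and put $\bar s=(g+\nabla g^{\mathrm t}\bar\nu)_+$. The subproblem is

$$\min_\delta\ Q(\delta)\quad\text{subject to:}\quad g+\nabla g^{\mathrm t}\delta\le\bar s. \tag{5}$$

It coincides with (2) whenever (2) has a feasible point of norm at most $\Delta$. Let $Q^*$ be its optimal value, and fix $\theta\in[0,1)$ and $\tau>0$. We accept as a step any feasible point of (5) that satisfies

$$Q(\delta)\le Q^*+\theta|Q^*|\qquad\text{or}\qquad\bigl(\|\delta\|\ge\tau\ \text{ and }\ Q(\delta)\le0\bigr). \tag{6}$$

The second alternative lets an iterative solver stop when it leaves a trust region of radius at least $\tau$.

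The slack step resets negative linearized slacks to zero:

$$q=(-g-\nabla g^{\mathrm t}\delta)_+-z,\qquad s=(g+\nabla g^{\mathrm t}\delta)_+ .$$

For $\alpha\in(0,1]$ put $(x_\alpha,z_\alpha)=(x,z)+\alpha(\delta,q)$ and $c_\alpha=c(x_\alpha,z_\alpha)$. Then $z_\alpha\ge0$ and

$$c_\alpha=(1-\alpha)c+\alpha s+e_\alpha,\qquad e_\alpha=g(x_\alpha)-g-\alpha\nabla g^{\mathrm t}\delta. \tag{7}$$

The slope of the Lagrangian part of the merit function along the step is $\ell'=\nabla f^{\mathrm t}\delta+\lambda^{\mathrm t}(s-c)$. Fix $\sigma,\sigma'\in(0,1)$ and $K\in[0,\infty]$, and define

$$\begin{aligned}
S&=\max\{-\ell',\ \tfrac12\delta^{\mathrm t}B\delta\},\qquad \chi=S+\|c\|,\\
E(\alpha)&=f(x_\alpha)-f-\alpha\nabla f^{\mathrm t}\delta+\lambda^{\mathrm t}e_\alpha,\\
T(\alpha)&=h(c_\alpha-\alpha s)-(1-\sigma'\alpha)h(c).
\end{aligned}$$

The *merit test* is

$$E(\alpha)+\max\{T(\alpha),\,-K\alpha\|c\|\}\le(1-\sigma)\alpha S, \tag{8}$$

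where the maximum means $T(\alpha)$ if $K=\infty$.

When $s=0$, $S=-\ell'$, $\sigma'=2\sigma$ and $K=\infty$, the test (8) for the function (3) is a rearrangement of the Armijo condition. There are two departures from that condition. The definition of $S$ keeps the test satisfiable when the penalty is too weak to give descent. A finite $K$ limits the credit that a step can earn by reducing the penalty term.

Given a tube radius $r>0$, the *tube test* is

$$\|c_\alpha\|\le\begin{cases}r&\text{if }\|c\|\le r,\\ \|c\|-\sigma\alpha(\|c\|-\|s\|)&\text{if }\|c\|>r.\end{cases} \tag{9}$$

We write $M=\max\{r,\|c\|\}$. The tube radius will be controlled by a fixed *monitor function*

$$\Phi(x,z)=f(x)+\pi(x,z)^{\mathrm t}c(x,z).$$

The choice $\pi=0$ is always allowed. The true merit function of Boggs, Tolle and Kearsley, with any fixed parameter, also has this form.

We call a feasible point $x$ *regular* if $g(x)+\nabla g(x)^{\mathrm t}u<0$ for some $u$. This is the Mangasarian–Fromovitz condition. We call an infeasible point *regular* if $\nabla g(x)g(x)_+\ne0$, that is, if it is not stationary for $v$. This holds in particular when (2) is consistent. We make the following assumptions.

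**H1:** The $x^k$ lie in a compact set $X$ of regular points.

**H2:** The $B^k$ lie in a compact set of symmetric positive definite matrices, the $\lambda^k$ lie in a bounded set, and $\pi$ is Lipschitz on a set containing the iterates.

**H3:** Either $K<\infty$, or the $h_k$ are bounded on bounded sets uniformly in $k$.

Below, $C$ denotes a positive constant that may change from line to line. All constants are independent of $k$ and $\alpha$. When $K<\infty$ they are also independent of the functions $h_k$.

**Proposition 1:** The quantities $\delta$, $q$, $z$ and $\chi$ are bounded. There is a $\gamma\in(0,1)$ such that

$$\|s\|\le(1-\gamma)\|c\|,\qquad \|\delta\|^2\le CS,\qquad S\le-\nabla f^{\mathrm t}\delta+C\|c\|. \tag{10}$$

Moreover, there is a constant $\bar\mu$ such that the continuous function

$$R(x,z)=\|c(x,z)\|+\min_{\mu\ge0,\ \|\mu\|_1\le\bar\mu}\Bigl\{\|\nabla f(x)+\nabla g(x)\mu\|^2+\sum_i\mu_i|g_i(x)|\Bigr\}$$

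satisfies $R(x^k,z^k)\le C\chi_k$.

*Proof:* At a feasible point of $X$, the vector $u$ in the definition of regularity can be scaled so that $\|u\|\le\Delta$, and the strict inequality persists nearby. By compactness there is a $v_0>0$ such that every $x\in X$ with $v(x)\le v_0$ admits a $u$ with

$$\|u\|\le\Delta,\qquad g_i+\nabla g_i^{\mathrm t}u\le-v_0\quad\text{for all }i. \tag{11}$$

At such a point $\nu=uv/(v+v_0)$ satisfies $g+\nabla g^{\mathrm t}\nu\le0$, so $\bar s=0$. On the compact set $\{x\in X:v(x)\ge v_0\}$, the ratio $\|\bar s\|/v$ is continuous and, by regularity, less than one. There we take $\nu=\bar\nu$. Since $0\le s\le\bar s$, the first inequality in (10) follows.

In both cases $\nu$ is feasible for (5) and $\|\nu\|\le\Delta v/v_0$. Hence $Q^*\le Cv$, and (6) gives $Q(\delta)\le Cv$. Thus $\delta$ is bounded and

$$\tfrac12\delta^{\mathrm t}B\delta\le-\nabla f^{\mathrm t}\delta+C\|c\|.$$

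Together with $|\ell'-\nabla f^{\mathrm t}\delta|\le C\|c\|$ and H2, this proves the rest of (10). Each $z^{k+1}$ is a convex combination of $z^k$ and the bounded vector $(-g-\nabla g^{\mathrm t}\delta)_+$. So $z$, $q$ and $\chi$ are bounded.

If $v>v_0$ or $\|\delta\|\ge\tau$, then $\chi$ is bounded away from zero and $\mu=0$ gives $R\le C\chi$. Otherwise $\bar s=0$ and the first alternative in (6) holds. Let $\mu$ be a multiplier of (5), and put $y=\nabla f+\nabla g\mu$. Then

$$Q^*=\min_{\nu}\{Q(\nu)+\mu^{\mathrm t}(g+\nabla g^{\mathrm t}\nu)\}=\mu^{\mathrm t}g-\tfrac12y^{\mathrm t}B^{-1}y.$$

Inserting $\nu=u$ from (11) gives $v_0\|\mu\|_1\le Q(u)-Q^*\le C$, which determines $\bar\mu$. Also

$$\tfrac12y^{\mathrm t}B^{-1}y+\sum_i\mu_i|g_i|=-Q^*+2\mu^{\mathrm t}g_+\le-Q^*+C\|c\|.$$

If $Q^*\ge0$ we are done. If $Q^*<0$, then $-(1-\theta)Q^*\le-Q(\delta)\le-\nabla f^{\mathrm t}\delta\le C\chi$. ∎

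The next result shows that the radius $\rho$ controls how much the penalty term can shorten the step. The value $h(c)$, which may be very large, plays no role.

**Proposition 2:** Let $h$ have order $p$. Some $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfies (8) and (9). For a constant $\kappa>0$, the largest such $\alpha$ satisfies

$$\alpha\chi\ge\tfrac{\kappa}{2}\min\{\chi,\ \rho\chi^{1/p},\ M\}. \tag{12}$$

*Proof:* The trial points lie in a bounded set. By (10) there is therefore a $C_1$ with

$$\|e_\alpha\|+|E(\alpha)|\le C_1\alpha^2S. \tag{13}$$

By (7), $c_\alpha-\alpha s=(1-\alpha)c+\alpha(e_\alpha/\alpha)$. Convexity and $\sigma'<1$ give

$$T(\alpha)\le\alpha\,h(e_\alpha/\alpha).$$

Choose $\kappa_0\in(0,(1-\sigma)/2]$ so that $\kappa_0S\le1$ at every iteration. If $C_1\alpha S\le\kappa_0\rho S^{1/p}$, then $\|e_\alpha/\alpha\|\le\rho(\kappa_0S)^{1/p}\le\rho$, and (4) gives $T(\alpha)\le\kappa_0\alpha S$. If in addition $C_1\alpha\le\kappa_0$, then (8) holds.

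From (7), (10) and (13),

$$\|c_\alpha\|\le\|c\|-\alpha(\|c\|-\|s\|)+C_1\alpha^2S\le(1-\gamma\alpha)\|c\|+C_1\alpha^2S. \tag{14}$$

Hence both cases of (9) hold if $C_1\alpha S\le(1-\sigma)\gamma M$.

Thus there is a $\kappa\in(0,1]$ such that both tests hold whenever $\alpha\le\kappa$ and $\alpha S\le\kappa\min\{\rho S^{1/p},M\}$. This proves termination. If $\chi=0$, then (12) is trivial. If $\chi>0$, then, since $S\le\chi$, both tests hold for all

$$\alpha\le\kappa\min\{1,\ \rho\chi^{1/p-1},\ M/\chi\}.$$

Backtracking loses at most a factor of two. ∎

The last result says that all of the merit functions enforce the same decrease, up to an error proportional to $M$.

**Proposition 3:** If $\alpha$ satisfies (8) and (9), then

$$\Phi(x_\alpha,z_\alpha)-\Phi(x,z)\le-\tfrac34\sigma\alpha S+C\alpha M. \tag{15}$$

*Proof:* The maximum in (8) is at least $-C(\alpha\|c\|+\|e_\alpha\|)$. This is immediate if $K<\infty$. If $K=\infty$, then H3 and convexity make the $h_k$ uniformly Lipschitz on bounded sets, and the claim follows from $T(\alpha)\ge h((1-\alpha)c+e_\alpha)-h(c)$. Now (8) and (10) yield

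$$f(x_\alpha)-f\le-\sigma\alpha S+C(\alpha\|c\|+\|e_\alpha\|).$$

With $\pi_\alpha=\pi(x_\alpha,z_\alpha)$, the change in the other term of $\Phi$ is

$$\pi_\alpha^{\mathrm t}(c_\alpha-c)+(\pi_\alpha-\pi)^{\mathrm t}c\le C(\alpha\|c\|+\|e_\alpha\|).$$

By (7) and (9), $\|e_\alpha\|\le2M$. Taking the geometric mean of this bound and (13) gives $\|e_\alpha\|\le\alpha\sqrt{2C_1MS}$. Young's inequality now gives (15). ∎

## 3. The algorithm and its global convergence

The algorithm starts from any $x^0$, $z^0\ge0$ and $r_0>0$. It uses one further constant, $\vartheta\in[0,1]$.

**Algorithm**

1. Choose $B^k$, compute a feasible point $\delta$ of (5) satisfying (6), and form $q$ and $s$.
2. Choose $\lambda^k$ and $h_k$.
3. Let $\alpha$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ that satisfies (8) and (9).
4. If $\|c\|\le r$ and
$$\Phi(x_\alpha,z_\alpha)>\Phi(x,z)-\tfrac12\sigma\alpha(S+\vartheta r),$$
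replace $r$ by $r/2$.
5. Set $(x,z)=(x_\alpha,z_\alpha)$, increase $k$, and return to Step 1.

The choices in Step 2 may depend on the whole history and on the current step. The division of labor is that of Boggs, Tolle and Kearsley: inexpensive merit functions select the steplength, and a monitor decides when to shrink the tube. In addition to the changes made in Section 2, our monitor is independent of the current penalty and never rejects a step, and the tube radius is simply halved.

We call $(x,z)$ an *$\epsilon$-KKT point* if, for some $\mu\ge0$,

$$\|\nabla f(x)+\nabla g(x)\mu\|\le\epsilon,\qquad\sum_i\mu_i|g_i(x)|\le\epsilon^2,\qquad\|c(x,z)\|\le\epsilon^2 .$$

**Theorem 1:** Assume **H1**–**H3**.

(a) If $\sum_k\rho_k=\infty$, then every limit point $(x^*,z^*)$ of the iterates satisfies $g(x^*)+z^*=0$ and $z^*\ge0$, and there is a $\lambda^*\ge0$ with
$$\nabla f(x^*)+\nabla g(x^*)\lambda^*=0,\qquad g(x^*)^{\mathrm t}\lambda^*=0.$$

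(b) Let all $h_k$ have order $p$, and let $\epsilon\in(0,1]$. If none of the first $N$ iterates is an $\epsilon$-KKT point, then
$$\sum_{k<N}\min\{\epsilon^2,\ \rho_k\epsilon^{2/p}\}\le C. \tag{16}$$
The constant is independent of $\epsilon$ and $N$ and, if $K<\infty$, of the $h_k$.

(c) Let $\vartheta>0$, and let $f$ and $g$ be both semialgebraic or both real analytic. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, whatever the radii. If also $\sum_k\rho_k=\infty$, then $x^k$ converges to a KKT point.

*Proof:* Let $\Phi_k=\Phi(x^k,z^k)$. Call iteration $k$ *exterior* if $\|c^k\|>r_k$. Let $\mathcal N$ consist of the exterior iterations and those at which $r$ is halved. Step 4 and Proposition 3 give a constant $C_2$ such that

$$\Phi_{k+1}-\Phi_k\le-\tfrac12\sigma\alpha_k(S_k+\vartheta M_k)+\begin{cases}C_2\alpha_kM_k,&k\in\mathcal N,\\0,&k\notin\mathcal N.\end{cases} \tag{17}$$

Comparing (15) with the inequality in Step 4 also shows that

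$$\chi_k\le Cr_k\quad\text{whenever }r\text{ is halved at iteration }k. \tag{18}$$

We claim that

$$U_k:=\sum_{j\ge k,\ j\in\mathcal N}\alpha_jM_j\le CM_k. \tag{19}$$

The halving iterations contribute at most $2r_k$. At an exterior iteration, (9) and (10) give

$$\sigma\gamma\alpha_jM_j\le\|c^j\|-\|c^{j+1}\|.$$

A run of consecutive exterior iterations starting at $j$ therefore contributes at most $\|c^j\|/(\sigma\gamma)$. If a maximal run starts at $j>k$, then iteration $j-1$ halved $r$, and $\|c^j\|\le r_{j-1}$. All runs together thus contribute at most $(\|c^k\|+2r_k)/(\sigma\gamma)$, which proves (19).

The $\Phi_k$ are bounded, so (17) and (19) give $\sum\alpha_kS_k\le C$. Summing (14) gives $\gamma\sum\alpha_k\|c^k\|\le\|c^0\|+C_1\sum\alpha_kS_k$. Hence

$$\sum_k\alpha_k\chi_k\le C. \tag{20}$$

(a) Suppose that $\liminf\chi_k>0$. By (18), $r$ is halved only finitely often, so $M_k$ is bounded away from zero. Then (12) with $p=1$ gives $\alpha_k\chi_k\ge\rho_k/C$ for large $k$, contrary to (20). Thus $\liminf\chi_k=0$.

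Now suppose that $R(x^*,z^*)>0$ at a limit point. By Proposition 1 there are $t,\epsilon_0>0$ such that $\chi_k\ge\epsilon_0$ at every iterate within distance $2t$ of $(x^*,z^*)$. The iterates must therefore travel infinitely often from within distance $t$ of this point to beyond distance $2t$. Since the steps $(\delta,q)$ are bounded, each such passage adds at least $t\epsilon_0/C$ to the sum in (20). This is impossible. So $R(x^*,z^*)=0$, which is the assertion.

(b) For $k<N$ we have $R(x^k,z^k)>\epsilon^2$, and hence $\chi_k\ge\epsilon^2/C$. By (18), $M_k\ge r_k\ge\min\{r_0,\epsilon^2/C\}$ for these $k$. Substituting both bounds in (12) and using (20) gives (16).

(c) Put $\xi_k=S_k+M_k\ge\chi_k$ and $V_k=\Phi_k+C_2U_k$. By (17),

$$V_k-V_{k+1}\ge\tfrac12\sigma\vartheta\,\alpha_k\xi_k>0. \tag{21}$$

Let $V^*$ be the limit of the bounded sequence $V_k$, and put $D_k=V_k-V^*>0$. Define

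$$H(x,\eta)=f(x)+\sum_i\eta_i^2g_i(x).$$

Let $\eta^k$ be the componentwise square root of a vector $\mu$ attaining the minimum in $R(x^k,z^k)$. The points $(x^k,\eta^k)$ lie in a compact set. Proposition 1 and (19) give

$$|H(x^k,\eta^k)-V_k|\le C\xi_k,\qquad\|\nabla H(x^k,\eta^k)\|^2\le C\xi_k. \tag{22}$$

We use the gradient inequality for real analytic or $C^1$ semialgebraic functions (Łojasiewicz 1963; Kurdyka 1998). On a compact set it provides $a\in[\frac12,1)$ and $\epsilon_1>0$ such that

$$|H-V^*|^a\le C\|\nabla H\|\quad\text{wherever }|H-V^*|\le\epsilon_1 .$$

If this applies at $(x^k,\eta^k)$, then (22) and the boundedness of $\xi_k$ give $D_k^a\le C\sqrt{\xi_k}$. If it does not apply and $D_k\le\epsilon_1/2$, then (22) bounds $\xi_k$ away from zero, and the same estimate holds.

We finish by the usual argument, as in (Absil, Mahony and Andrews 2005). For large $k$, concavity, (21) and (10) give

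$$D_k^{1-a}-D_{k+1}^{1-a}\ge(1-a)D_k^{-a}(V_k-V_{k+1})\ge\alpha_k\sqrt{\xi_k}/C\ge\|x^{k+1}-x^k\|/C.$$

Summing proves the first statement, and (a) gives the second. ∎

Part (c) should be compared with (Bolte and Pauwels 2016), where the iterates of SQP methods with scalar matrices and a monotone penalty rule are shown to converge. Here the matrices vary and the merit functions need never settle down.

## 4. The adjustment of the penalty parameter

### 4.1. Arbitrary changes in $d$

Suppose that iteration $k$ uses (3) with parameter $d_k>0$. The penalty term has order 2, and its radius is

$$\rho_k=\min\Bigl\{1,\sqrt{d_k\,\lambda_{\min}(\bar A_k)}\Bigr\}.$$

Theorem 1 then has the following immediate consequence.

**Corollary:** Assume **H1** and **H2**, let $K<\infty$, and let the $\bar A_k$ be uniformly positive definite. If $\sum\sqrt{d_k}=\infty$, then every limit point is a KKT point. If $d_k\ge d$ for all $k$, then for $\epsilon\in(0,1]$ an $\epsilon$-KKT point is reached within

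$$C\bigl(\epsilon^{-2}+d^{-1/2}\epsilon^{-1}\bigr)$$

iterations, with $C$ independent of $d$. If $d_k\ge1/(k+1)$, one is reached within $C\epsilon^{-2}$ iterations.

Thus $d$ need not be small, and it may be increased at any time by any amount. If $\inf d_k>0$, then H3 holds and the limit point conclusion remains valid with $K=\infty$.

The theorem applies equally to weighted $\ell_1$ penalties $h_k(u)=\sum_iw_i^k|u_i|$ with $w^k\ge0$. For these the condition on the radii reads $\sum_k(1+\|w^k\|)^{-1}=\infty$.

### 4.2. Sharpness of the condition

Our examples use positive multiples of the objective in the problem

$$\min_{x\in\mathcal R^3}\ x_3+x_2^2\quad\text{subject to:}\quad x_1^2-x_2^2-x_3\le0. \tag{23}$$

Every point is regular, $\bar A_k\ge1$, and the KKT points are those with $x_1=0$ and $x_3=-x_2^2$. We take $\Delta\ge1$. The other constants of the algorithm and the monitor are arbitrary.

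**Theorem 2:** In cases (a) and (b) below, there are a positive multiple of the objective in (23), a starting point, and matrices $B^k$ from a compact positive definite set for which the algorithm, with exact subproblem solutions, converges to a point that is not a KKT point.

(a) The $\rho_k\in(0,1]$ are any numbers with $\sum\rho_k<\infty$, and $\lambda^k=0$, $h_k(u)=|u|/\rho_k$.

(b) The $d_k$ are any nonincreasing positive numbers with $\sum\sqrt{d_k}<\infty$, and the merit functions are (3).

Moreover, for (23) with the merit functions (3) and a small constant $d$, reaching a $\frac12$-KKT point can take at least $d^{-1/2}/C$ iterations.

*Proof:* Consider points with $z=0$, $\frac12\le|x_1|\le1$, $|x_2|\le2$ and $u:=g(x)\in[0,1]$. Choose any $\delta_1,\delta_2\in[-2,2]$ with $x_1\delta_1\le-\frac14$, and determine $\delta_3$ from $g+\nabla g^{\mathrm t}\delta=0$. Put

$$y=-(\nabla f+\nabla g)=(-2x_1,0,0)^{\mathrm t},\qquad B=I-\frac{\delta\delta^{\mathrm t}}{\delta^{\mathrm t}\delta}+\frac{yy^{\mathrm t}}{y^{\mathrm t}\delta}.$$

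Since $y^{\mathrm t}\delta\ge\frac12$, these matrices form a compact positive definite set. As $B\delta=y$, the step $\delta$ solves (2), which here coincides with (5), with multiplier 1. We have $q=s=0$ and

$$c_\alpha=(1-\alpha)u+\alpha^2(\delta_1^2-\delta_2^2).$$

For both choices of $\lambda^k$ there is a $C_0\ge1$ with $|E(\alpha)|\le C_0\alpha^2$ and $\frac14\le S\le C_0$. Put $b=(1-\sigma)/(9C_0)$. For every $K$ it follows that

$$\text{(8) implies }T(\alpha)\le2C_0\alpha,\qquad\text{and (8) holds if }T(\alpha)\le0\text{ and }\alpha\le b. \tag{24}$$

Since $h$ is even and convex with $h(0)=0$,

$$T(\alpha)\ge h(u)\bigl(|c_\alpha|/u-1\bigr)\qquad\text{if }|c_\alpha|\ge u>0. \tag{25}$$

At points with $x_1\ge\frac12$ and $0<\sqrt u\le b$ we use two kinds of step.

*Type A.* Take $(\delta_1,\delta_2)=(-1,0)$, so that $c_\alpha=u+\alpha(\alpha-u)$. Let $u'$ denote the new residual. By (24) and (25), the accepted steplength satisfies

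$$\alpha\le u+2C_0u/h(u),\qquad u'\ge(1-\alpha)u,\qquad 0<\sqrt{u'}\le\sqrt u+\alpha. \tag{26}$$

*Type B.* This step is used only when $h(u)>8C_0\sqrt u$. Let $\beta$ be the power of $\frac12$ in $(\sqrt u/2,\sqrt u\,]$, so that $\beta\le b<\frac18$. Take

$$\delta_1=-1,\qquad\delta_2=\sqrt{1+(\tfrac34-\beta)u/\beta^2}\le2.$$

Then $c_\beta=u/4$ and $T(\beta)\le0$, so $\beta$ passes both tests. For $\alpha=j\beta$ with $j\ge2$,

$$|c_\alpha|/u-1\ge\tfrac58j^2-2\ge j/4\ge\alpha/(4\sqrt u).$$

By (25), $T(\alpha)>2C_0\alpha$, so $\alpha$ is rejected. The accepted steplength is therefore $\beta$, and

$$u'=u/4,\qquad\beta\le2\bigl(\sqrt u-\sqrt{u'}\bigr). \tag{27}$$

Put $t_k=\rho_k$ in case (a) and $t_k=3\sqrt{d_k}$ in case (b). Start at $x^0=(1,0,1-2t_0)$, where $u_0=2t_0$. Let $C_3=66C_0^2$, and choose $\bar t\in(0,1]$ with $\sqrt{2\bar t}+C_3\bar t\le b$. We show by induction that, as long as $\sum_{j\le k}t_j\le\bar t$, the steps can be chosen so that every type A step has $\alpha_j\le C_3t_j$ and

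$$\sqrt{u_{k+1}}\le b,\qquad\sum_{j\le k}\alpha_j\le3b<\tfrac12. \tag{28}$$

The bound on type A steps implies (28). Indeed, by (26) the quantity $\sqrt u$ starts at most at $\sqrt{2\bar t}$ and rises by at most $C_3\bar t$ in total. By (27), the type B steplengths then sum to at most $2b$. In turn, (28) keeps $x_1\in[\frac12,1]$ and $|x_2|\le1$ at the next iterate. It remains to specify the choice at iteration $k$.

In case (a), use type B if $\sqrt{u_k}>8C_0t_k$, which is exactly the condition that type B requires. Otherwise use type A. Then (26) gives $\alpha_k\le64C_0^2t_k^2+2C_0t_k\le C_3t_k$.

In case (b) we have $\bar A_k\le9$, so $h_k(u)\ge1$ for $u\ge t_k$. Use type B if $u_k>8t_k$. This is allowed because $8C_0b<1$. Otherwise use type A. Since $t_j$ is nonincreasing, the residual was at least $2t_k$ just after the last type B step, or at the start if there was none. By (26) and (28), the later steps have multiplied it by at least $\frac12$. Thus $t_k\le u_k\le8t_k$, and (26) gives $\alpha_k\le8(1+2C_0)t_k\le C_3t_k$. This completes the induction.

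If $\sum_kt_k\le\bar t$, then (28) shows that the iterates converge to a point with $x_1\ge\frac12$, which is not a KKT point. For a general summable sequence, multiply $f$ and the $B^k$ by $\omega>0$. This leaves the steps unchanged and multiplies $\lambda^k$, $E$ and $S$ by $\omega$. In (8) it is equivalent to dividing $h_k$ and $K$ by $\omega$. Hence $t_k$ becomes $\omega\rho_k$ or $3\sqrt{\omega d_k}$, and a small $\omega$ gives $\sum t_k\le\bar t$.

Finally, for constant $d$ the construction keeps $x_1\ge\frac12$ for $\lfloor\bar t/(3\sqrt d)\rfloor$ iterations. At such points

$$\|\nabla f+\mu\nabla g\|^2\ge\mu^2+(1-\mu)^2\ge\tfrac12$$

for every $\mu$, so none of them is a $\frac12$-KKT point. ∎

Theorems 1 and 2 show that a sequence of radii guarantees convergence under H1–H3 if and only if its sum diverges. For the particular functions (3), we have proved $\sum\sqrt{d_k}=\infty$ to be necessary only among nonincreasing sequences.

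### 4.3. The role of the constant $K$

Assumption H3 cannot be dropped. Take $K=\infty$ and the merit functions (3) on problem (23). Start at $(1,0,1)$ and alternate between two steps from the family constructed in the proof of Theorem 2.

At a feasible point with $|x_1|=1$, take $d_k=1$ and $(\delta_1,\delta_2)=(-x_1/4,0)$. The new point has $\frac34\le|x_1|<1$ and $u=\alpha^2/16>0$.

Next take $\delta_1=-x_1-\operatorname{sign}x_1$ and $\delta_2=\pm\delta_1$, choosing the sign so that $|x_2+\delta_2|\le2$. The unit step has residual zero, so it passes (9), and

$$T(1)=-(1-\sigma')\frac{u^2}{d_k\bar A_k}.$$

For sufficiently small $d_k$ it also passes (8), and it returns to a feasible point with $|x_1|=1$.

The iterates are bounded and $\sum\rho_k=\infty$, yet every limit point has $|x_1|\ge\frac34$. A very large weight has allowed a small gain in feasibility to pay for all of the preceding progress in the objective. A finite $K$ prevents this and requires no additional function evaluations.
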